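# Heteroscedasticity identifies hidden regimes and their causal graphs in piecewise-affine models with unknown noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-stationary time series may switch between hidden regimes, each with its own causal graph, mechanisms and noise. For multi-regime models with instantaneous effects, existing identifiability results either restrict the form of the regime distributions or assume that they are linearly independent. We derive this independence from heteroscedasticity. We consider models whose locations and log-scales are piecewise affine, such as ReLU networks of any size. The noise densities are unknown and real-analytic, with rapidly decaying or power-series tails. Under two explicit rank conditions on the true model, we prove that the conditional law of an observation given its past determines the minimal number of regimes, their probabilities, their mechanisms and their full temporal causal graphs. The causal order is unknown and may change with the regime. The regime probabilities may be any functions of time, including constants, and competing models in the class need satisfy no rank condition. Neither rank can be lowered. A second theorem covers Markov, semi-Markov and softmax feedback switching when both models satisfy a rank condition on their lagged scales.

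## 1 Introduction

Causal discovery from a multivariate time series (MTS) is harder when the causal structure changes over time. The regime is not observed, so the data reveal only a mixture of causal models. Before any edge can be oriented, this mixture must be decomposed. When the noise is heteroscedastic and of unknown shape, it is not clear that the decomposition is unique: regimes in which $x$ causes $y$ might add up to the same distribution as other regimes in which $y$ causes $x$.

Rahmani and Frossard [11] introduced FANTOM, a framework for this setting. Their multi-regime identifiability theorem has two hypotheses: each regime is identifiable alone, and the family of candidate regimes is linearly independent. By Yakowitz and Spragins [18], the second hypothesis is equivalent to uniqueness of finite mixture decompositions. It does not follow from the first (Proposition 5.2). Hulsman et al. [5] prove independence for exponential-family noise under further structural conditions, and leave more general noise open.

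We show that heteroscedasticity can supply both hypotheses. Our contributions are the following.

- **Linear independence.** Heteroscedastic regimes with different affine locations or log-scale gradients are linearly independent, provided that each has independent log-scale gradients and analytic noise with regular tails (Theorem 3.2). Their causal orders may differ.
- **Identifiability.** For piecewise-affine models with such noise, two rank conditions on the true model identify the regimes and graphs against every competitor in the class, for arbitrary time-varying weights (Theorem 4.2). With a lagged rank condition on both models, the result extends to dependent switching (Theorem 4.3).
- **Scope and sharpness.** For leaky-ReLU networks on at least two variables with lagged self-edges, the two conditions hold for almost all weights. Lowering either rank by one destroys identifiability (Section 5).

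**Related work.** For a single regime, identifiability of location-scale causal models is studied in [6, 7, 15]. Using changing variances to identify one linear system is a classical idea in econometrics [12, 13].

For hidden regimes, Balsells-Rodas et al. [1, 2] treat Gaussian transitions. The closest result is that of Hulsman et al. [5], who allow instantaneous effects. They require exponential-family noise, and the differences between regimes must be captured by finitely many polynomial statistics. These papers allow analytic mechanisms, so their classes are not contained in ours. Kitamura and Laage [8] allow unknown noise in switching regressions with additive errors and a designated response. Here the noise shapes and the regime-specific causal orders are both unknown, and the scales may depend on instantaneous parents.

Our proofs borrow four ideas: continuation from one affine piece of a network [9], separation of mixture components by asymptotic order [16], the Wronskian method for vanishing sums [3, 17], and the use of acyclicity to remove a permutation [14].

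## 2 Problem formulation

**Notation.** The observation is $\boldsymbol x_t\in\mathbb R^d$ and its history is $\boldsymbol h_t=(\boldsymbol x_{t-1},\dots,\boldsymbol x_{t-L})$, with $L\ge1$. We write $\boldsymbol v=(\boldsymbol x,\boldsymbol h)$ and $[K]=\{1,\dots,K\}$. A *cell* is a connected component of the complement of finitely many hyperplanes. A function is *piecewise affine* if it is continuous and is affine on each cell of some such arrangement. ReLU and leaky-ReLU networks are examples.

We use the structural equation model (SEM) of [11]. When the hidden regime $z_t$ equals $r\in[K]$,
$$
x_t^i=f^{i,r}(\boldsymbol x_t,\boldsymbol h_t)+g^{i,r}(\boldsymbol x_t,\boldsymbol h_t)\,\epsilon_t^{i,r},\qquad i\in[d], \tag{1}
$$
with $g^{i,r}>0$. The noises are mutually independent, independent of $z_t$ and the past, and have densities $p^{i,r}$.

The *temporal causal graph* $\mathcal G^r$ has an edge from a coordinate of $\boldsymbol v$ to $x_t^i$ exactly when $f^{i,r}$ or $g^{i,r}$ depends on that coordinate. Each $\mathcal G^r$ is acyclic, and no common order is assumed. The transition density of regime $r$ is
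$$
q^r(\boldsymbol x\mid \boldsymbol h)=\prod_{i=1}^d\frac1{g^{i,r}(\boldsymbol v)}\,p^{i,r}\!\left(\frac{x^i-f^{i,r}(\boldsymbol v)}{g^{i,r}(\boldsymbol v)}\right).
$$

**Definition 2.1 (Noise class).** Let $\mathcal N$ be the vector space of real-analytic functions $p$ on $\mathbb R$ that have, at each of $+\infty$ and $-\infty$, an asymptotic expansion
$$
p(u)\sim\sum_k b_k|u|^{-\alpha_k},\qquad 0<\alpha_1<\alpha_2<\cdots .
$$
This means that, for every $N$, finitely many $\alpha_k$ are at most $N$, and the corresponding terms approximate $p$ up to $O(|u|^{-N})$. The sum may be finite or empty.

The empty sum covers every analytic density that decays faster than all powers. Thus $\mathcal N$ contains the Gaussian, logistic, Gumbel and Student densities, and their finite mixtures. We assume no moments, symmetry or parametric form.

**Definition 2.2 (Network model).** A *network model* is an SEM (1) in which all $f^{i,r}$ and $\log g^{i,r}$ are piecewise affine and all $p^{i,r}$ belong to $\mathcal N$.

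Write $\boldsymbol f^r$ and $\log\boldsymbol g^r$ for the vectors of locations and log-scales.

**Assumption 2.3 (Full heteroscedasticity).** For each $r$, the Jacobian of
$$
\boldsymbol v\mapsto\big(\boldsymbol x-\boldsymbol f^r(\boldsymbol v),\ \log\boldsymbol g^r(\boldsymbol v)\big)\in\mathbb R^{2d}
$$
has rank $2d$ almost everywhere.

In words, the $d$ scales can be varied independently while the residuals are held fixed.

**Assumption 2.4 (Separated regimes).** For $r\ne r'$, the Jacobian of $(\boldsymbol f^r-\boldsymbol f^{r'},\ \log\boldsymbol g^r-\log\boldsymbol g^{r'})$ has rank at least $2$ almost everywhere.

This prevents two regimes from meeting along a hyperplane and exchanging labels there. They may still have the same graph, the same noises, and the same mechanisms at all nodes but one.

## 3 Linear independence of heteroscedastic regimes

### 3.1 From networks to affine regimes

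On a cell, each residual $\ell_i=x^i-f^{i,r}$ is affine, and $\log g^{i,r}$ is a linear form $c_i$ plus a constant. After absorbing the constant into the noise, the transition density is
$$
Q(\boldsymbol v)=\prod_{i=1}^d e^{-c_i(\boldsymbol v)}\,p_i\big(\ell_i(\boldsymbol v)\,e^{-c_i(\boldsymbol v)}\big). \tag{2}
$$
This formula is analytic on the whole space. It is the transition density of an acyclic SEM, so it integrates to one in $\boldsymbol x$ for every $\boldsymbol h$. We call it an *affine regime*. An equality between two mixtures on a cell therefore extends to a global equality between mixtures of affine regimes.

### 3.2 The independence theorem

**Definition 3.1 (Frame).** A *frame* of size $D$ on $\mathbb R^n$ is a list $F=((\ell_i,c_i))_{i\in[D]}$. The $\ell_i$ are affine functions with linearly independent linear parts, and the $c_i$ are linearly independent linear forms. Two frames are *equivalent* if they agree after reordering the pairs and multiplying the $\ell_i$ by nonzero constants. Let $\mathcal V(F)$ be the span of the functions
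$$
e^{-a(\boldsymbol v)}\prod_{i=1}^D p_i\big(\ell_i(\boldsymbol v)e^{-c_i(\boldsymbol v)}\big),\qquad a\text{ a linear form},\quad p_i\in\mathcal N .
$$
This space depends only on the equivalence class of $F$.

**Theorem 3.2 (Linear independence).** *Let $F_1,\dots,F_R$ be pairwise inequivalent frames of the same size. If $V_r\in\mathcal V(F_r)$ and $V_1+\dots+V_R=0$, then every $V_r$ is zero.*

The proof is in Appendix B.1. We follow a ray along which all scales of one regime grow. Its density then expands in exponentials whose coefficients are monomials in the residuals. Since a density is not a polynomial, monomials of arbitrarily high degree occur. A Wronskian bound shows that such a monomial can be cancelled only by a regime with the same residuals and scales.

## 4 Identifiability results

A regime can always be duplicated, and a constant can always be moved between a scale and its noise. The next definition allows for these operations.

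**Definition 4.1 (Refinement).** A model $\widetilde{\mathcal M}$ with $\widetilde K$ regimes *refines* $\mathcal M$ through a surjection $\sigma:[\widetilde K]\to[K]$ if, for all $s$ and $i$,
$$
\tilde f^{i,s}=f^{i,\sigma(s)}\qquad\text{and}\qquad \tilde g^{i,s}/g^{i,\sigma(s)}\ \text{is constant}.
$$
In particular $\widetilde K\ge K$ and $\widetilde{\mathcal G}^s=\mathcal G^{\sigma(s)}$.

We first take regime probabilities that depend only on time:
$$
p_t(\boldsymbol x\mid\boldsymbol h)=\sum_{r=1}^K\pi_t^r\,q^r(\boldsymbol x\mid\boldsymbol h),\qquad t\in\mathcal T. \tag{3}
$$
Each $\pi_t$ is an arbitrary probability vector, and each regime has positive probability at some time.

**Theorem 4.2 (Identifiability of regimes and graphs).** *Let $\mathcal M$ be a network model satisfying Assumptions 2.3 and 2.4. Let $\widetilde{\mathcal M}$ be any network model, with any number of regimes and any acyclic graphs, that gives the same densities (3). Then $\widetilde{\mathcal M}$ refines $\mathcal M$ through some $\sigma$, and*
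$$
\pi_t^r\,q^r=\sum_{s:\,\sigma(s)=r}\tilde\pi_t^s\,\tilde q^s,\qquad \pi_t^r=\sum_{s:\,\sigma(s)=r}\tilde\pi_t^s\qquad\text{for all }r,t. \tag{4}
$$
*If $\widetilde K\le K$, or if $\widetilde{\mathcal M}$ satisfies Assumption 2.4, then $\sigma$ is a permutation and the noise laws also agree, up to the constants in Definition 4.1.*

The set $\mathcal T$ may be a single time, so neither persistence nor variation of the weights is needed. For the weights $\pi_t^r\propto\exp(\omega_1^rt+\omega_0^r)$ of [11], observed at two or more times, the log-ratios of the $\pi_t^r$ determine the $\boldsymbol\omega^r$ up to a common translation. For network models satisfying our two assumptions, this gives the conclusion of the mixture theorem in [11] without assuming either of its hypotheses.

We next allow the regime to depend on earlier regimes and observations. For $t\in[T]$, let
$$
\mathbb P(z_t=r\mid z_{1:t-1},\boldsymbol x_{1-L:t-1})=\frac{\beta_r\exp\eta_r(\boldsymbol x_{1-L:t-1})}{\sum_j\beta_j\exp\eta_j(\boldsymbol x_{1-L:t-1})}. \tag{5}
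$$
The $\beta_r\ge0$ are not all zero and the $\eta_r$ are piecewise affine. Both may depend arbitrarily on $t$ and $z_{1:t-1}$. Each regime is assumed to occur on some path of positive probability.

Taking $\eta=0$ gives every law of the regime path that is independent of the noises and the initial history. This includes Markov chains, semi-Markov chains and minimum regime durations. Nonzero $\eta$ gives feedback of the kind used in recurrent switching models [10].

**Theorem 4.3 (Identifiability under dependent switching).** *Let $\mathcal M$ and $\widetilde{\mathcal M}$ be network models with switching of the form (5), and let $\mathcal M$ satisfy Assumption 2.4. Suppose that, in every regime of both models, the $d\times d$ Jacobian of the log-scales with respect to $\boldsymbol x_{t-L}$ is invertible almost everywhere.*

*If the models give the same density of $\boldsymbol x_{1:T}$ given $\boldsymbol h_1$, then $\widetilde{\mathcal M}$ refines $\mathcal M$ through some $\sigma$. After relabelling by $\sigma$, they give the same joint law of $(z_{1:T},\boldsymbol x_{1:T})$ given $\boldsymbol h_1$.*

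In particular, the posterior distribution of the whole regime path is identified.

## 5 Scope and sharpness of the assumptions

**Proposition 5.1 (Almost all networks qualify).** *Let $d\ge2$, and fix acyclic graphs in which every variable has a lagged self-edge. Let each $f^{i,r}$ and $\log g^{i,r}$ be a separate fully connected leaky-ReLU network of the prescribed parents, with any fixed architecture. Then Assumptions 2.3 and 2.4 hold for Lebesgue-almost all weights. If the self-edges have lag $L$, the Jacobian condition of Theorem 4.3 also holds for almost all weights.*

The exceptional set does not depend on the noise densities or on the switching law.

**Proposition 5.2 (Both ranks are sharp).** *Let $d\ge2$.*

*(a) Theorem 4.2 fails if rank $2d$ in Assumption 2.3 is replaced by $2d-1$. A graph can then be unidentifiable. The regime probabilities can also be unidentifiable, even when each regime, given the history, is identifiable among linear SEMs.*

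*(b) Theorem 4.2 fails if rank $2$ in Assumption 2.4 is replaced by $1$.*

## 6 Conclusion

For piecewise-affine models with analytic noise and regular tails, sufficiently varied heteroscedasticity both separates hidden regimes and orients their edges. The conditions are Jacobian ranks that can be checked on a given network, and they do not involve the noise laws. Extending the result to smooth activations and to unrestricted feedback switching remains open.

## Appendix A: Limitations

The results concern exact distributions. They use analytic continuation and give no finite-sample or optimization guarantee. They apply to the SEM (1) with the classes in Definition 2.2, and so do not cover tanh networks, non-analytic noise, or the spline flows used to fit FANTOM. Theorem 4.3 imposes its Jacobian condition on both models. It also allows the regimes to depend on the initial history only through (5), which generally excludes starting a Markov-switching process from its joint stationary law.

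## Appendix B: Proofs

### B.1 Proof of Theorem 3.2

We begin with a real-exponent version of the Wronskian argument in [3, 17].

**Lemma B.1.** *Let $y_1,\dots,y_N$ be distinct reals, and let $I$ be an open interval containing none of them. Put $M_j(y)=\prod_\gamma|y-y_\gamma|^{\nu_{j\gamma}}$ for $j\in[k]$, with real exponents. Suppose that $M_1,\dots,M_k$ are linearly dependent on $I$ and that every proper subfamily is independent. Then $|\nu_{j\gamma}-\nu_{l\gamma}|\le2Nk^2$ for all $j,l,\gamma$.*

*Proof.* Let $W_j$ be the Wronskian of the family with $M_j$ omitted. These subfamilies are bases of one space of analytic functions. Hence the $W_j$ are not identically zero and are constant multiples of one another. Write
$$
W_j=R_j\prod_{l\ne j}M_l,\qquad R_j=\det\big(M_l^{(i)}/M_l\big)_{0\le i\le k-2,\ l\ne j}.
$$
Each $M_l^{(i)}/M_l$ is rational and bounded at infinity, with poles only at the $y_\gamma$, of order at most $i$. So $R_j$ is a nonzero rational function of degree at most $Nk^2$.

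The ratio $M_j/M_l$ is a constant multiple of $R_j/R_l$. Comparing the residues of their logarithmic derivatives at $y_\gamma$ gives the bound. ∎

*Proof of the theorem.* Write $V_1+\dots+V_R$ as
$$
\sum_{j=1}^k e^{-a_j}\,\Phi_j\big(\ell_{j1}e^{-c_{j1}},\dots,\ell_{jD}e^{-c_{jD}}\big)=0, \tag{6}
$$
where each $\Phi_j$ is a nonzero finite sum of products $p_1(u_1)\cdots p_D(u_D)$ with $p_i\in\mathcal N$. Terms from the same $V_r$ use the same ordered frame and have distinct forms $a_j$. It suffices to show that $k=0$, so suppose that $k\ge1$.

**Step 1: expansion along a ray.** The forms $c_{11},\dots,c_{1D}$ are independent, so they are all positive on some nonempty open convex cone $\mathcal C$. Shrink $\mathcal C$ so that every $c_{ji}$, and the linear part of every $\ell_{ji}$, has constant nonzero sign on it.

Rescale the $\ell_{ji}$ so that their linear parts are positive on $\mathcal C$ and any two that are proportional are equal. Let $N$ be the number of distinct functions among them. The set $U$ on which all of them are positive is nonempty and open, and $U+\mathcal C\subset U$.

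Fix $\boldsymbol v\in U$ and $\boldsymbol e\in\mathcal C$, and follow $\boldsymbol v+\tau\boldsymbol e$ as $\tau\to\infty$.

- If $c_{ji}(\boldsymbol e)>0$, the argument $\ell_{ji}e^{-c_{ji}}$ tends to $0$ exponentially. We use Taylor expansions, with exponents $\nu_i\in\{0,1,2,\dots\}$.
- If $c_{ji}(\boldsymbol e)<0$, the argument tends to $+\infty$ exponentially. We use the tail expansions, with exponents $\nu_i<0$.

In both cases $\nu_ic_{ji}(\boldsymbol e)\ge0$. The $j$th term of (6) thus has an asymptotic expansion
$$
\sum_\nu b_{j,\nu}\,\ell_j^{\nu}\,e^{-m_j(\nu)},\qquad \ell_j^\nu=\prod_i\ell_{ji}^{\nu_i},\qquad m_j(\nu)=a_j+\sum_i\nu_ic_{ji}.
$$
The coefficients do not depend on $\boldsymbol v$ or $\boldsymbol e$. For each real $\lambda$, finitely many $\nu$ satisfy $m_j(\nu)(\boldsymbol e)\le\lambda$, and the error after keeping those terms is $O(e^{-\lambda\tau})$. For $j=1$, the $b_{1,\nu}$ are the Taylor coefficients of $\Phi_1$ at the origin.

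For a linear form $m$, define on $U$
$$
P_m=\sum_{(j,\nu):\ m_j(\nu)=m}b_{j,\nu}\,\ell_j^\nu .
$$
The forms in a frame are independent, so each $j$ contributes at most one monomial.

We claim that every $P_m$ vanishes on $U$. Only countably many forms $m$ occur, so we can choose $\boldsymbol e\in\mathcal C$ at which they take distinct values. The function $\tau\mapsto P_m(\boldsymbol v+\tau\boldsymbol e)$ is analytic for $\tau\ge0$. For large $\tau$ it is a finite sum of powers of $\tau$ times convergent series in $1/\tau$. It is therefore either identically zero or asymptotic to a nonzero multiple of a power of $\tau$.

If some of these functions were nonzero, the one with the smallest $m(\boldsymbol e)$ would dominate the expansion of (6). This is impossible, so $P_m(\boldsymbol v)=0$ for all $m$ and all $\boldsymbol v\in U$.

**Step 2: a Taylor coefficient of high order.** Let $J_1$ be the set of indices with the same frame as the first term. If $j\in J_1$ and $m_j(\nu')=m_1(\nu)$, then $\sum_i(\nu'_i-\nu_i)c_{1i}=a_1-a_j$. Hence $\|\nu'-\nu\|_\infty\le C_1$ for a constant $C_1$ independent of $\nu$.

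Put $C=C_1+2Nk^2$. Let $H$ bound the norms of all $a_j$ and $c_{ji}$. Let $\delta>0$ be a lower bound for the distance between any two distinct forms among the $c_{ji}$. We claim that there is a $\nu$ with $b_{1,\nu}\ne0$ and
$$
\nu_i>C,\qquad \delta\nu_i>2H\Big(1+DC+\sum_{l>i}\nu_l\Big)\qquad\text{for all }i\in[D]. \tag{7}
$$

The function $\Phi_1$ is analytic and nonzero, and it tends to zero as $u_D\to\infty$. So it is not a polynomial in $u_D$, and the coefficient of $u_D^{\nu_D}$ is nonzero for arbitrarily large $\nu_D$. Choose such a $\nu_D$ satisfying (7). That coefficient is again a nonzero sum of products of functions in $\mathcal N$, now in $D-1$ variables. Repeating the argument chooses $\nu_{D-1},\dots,\nu_1$.

**Step 3: this coefficient cannot cancel.** Take $m=m_1(\nu)$ and split $P_m=P'+P''$, where $P'$ collects the terms with $j\in J_1$. These terms have distinct $a_j$, so they are distinct monomials in the independent coordinates $\ell_{11},\dots,\ell_{1D}$. One of them has coefficient $b_{1,\nu}\ne0$. Thus $P'$ is nonzero at some point of $U$.

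Choose a line through that point on which the $N$ affine functions are nonconstant and have distinct zeros. On its intersection with $U$ we have $P'=-P''\not\equiv0$. From the monomials of $P'$, select a basis of their span on this interval, and do the same for $P''$. The two bases together are dependent, and a minimal dependent subfamily must meet both.

Lemma B.1 now gives an index $j\notin J_1$ and a monomial $\ell_j^{\nu'}$ with $m_j(\nu')=m$ and the following property. Each of the $N$ affine functions has exponents in $\ell_j^{\nu'}$ and in $\ell_1^\nu$ that differ by at most $C$.

Since every $\nu_i>C$, each $\ell_{1i}$ occurs in frame $j$. The frames have the same size, so after reordering $\ell_{ji}=\ell_{1i}$ and $|\nu'_i-\nu_i|\le C$. The equality $m_j(\nu')=m_1(\nu)$ gives
$$
\Big\|\sum_i\nu_i(c_{1i}-c_{ji})\Big\|\le 2H+DCH .
$$
If $i$ were the first index with $c_{1i}\ne c_{ji}$, the left side would be at least $\delta\nu_i-2H\sum_{l>i}\nu_l$, contradicting (7). So the two frames are equivalent, which contradicts $j\notin J_1$. ∎

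### B.2 A competitor inherits the rank condition

Theorem 3.2 requires independent log-scale gradients in every regime. The next lemma derives this for the competitor, using positivity of the mixture weights.

**Lemma B.2.** *Suppose that $\sum_r\pi^rQ^r=\sum_s\tilde\pi^s\widetilde Q^s$ everywhere, where both sides are mixtures of affine regimes (2) with positive constant weights summing to one. If every $Q^r$ satisfies Assumption 2.3, then so does every $\widetilde Q^s$.*

*Proof.* For an affine regime $j$ from either side, write its residual vector as $B_j(\boldsymbol x-\boldsymbol\mu_j(\boldsymbol h))$. Here $B_j$ is invertible by acyclicity and $\boldsymbol\mu_j$ is affine. Define
$$
\lambda_{ji}(\boldsymbol h)=c_{ji}(\boldsymbol\mu_j(\boldsymbol h),\boldsymbol h),\qquad A_j(\boldsymbol h)=B_j^{-1}\operatorname{diag}\big(e^{\lambda_{ji}(\boldsymbol h)}\big)_{i\in[d]} .
$$
Let $\dot\lambda_{ji}$ be the linear part of $\lambda_{ji}$. Assumption 2.3 says exactly that $\dot\lambda_{j1},\dots,\dot\lambda_{jd}$ are independent. Define the *type* of $j$ to be $\boldsymbol\mu_j$ together with the multiset $\{\dot\lambda_{ji}\}_i$. It suffices to show that every type on the right occurs on the left.

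Under regime $j$, the observation $\boldsymbol X$ and the noise vector $\boldsymbol\epsilon$ satisfy
$$
\boldsymbol X-\boldsymbol\mu_j=A_j\Lambda\boldsymbol\epsilon,\qquad \Lambda=\operatorname{diag}\big(e^{c_{ji}(\boldsymbol X-\boldsymbol\mu_j,\,\boldsymbol 0)}\big)_{i\in[d]}. \tag{8}
$$

Fix a type that occurs on the left. Choose a direction $\boldsymbol e$ at which its $d$ forms are negative, and at which any two distinct forms among all the $\dot\lambda_{ji}$ take distinct values. Choose $\boldsymbol h_0$ at which any two distinct maps $\boldsymbol\mu_j$ take distinct values. Put $\boldsymbol h=\boldsymbol h_0+\tau\boldsymbol e$ and let $\tau\to\infty$.

Let $r$ be a regime of this type on the left, so that $A_r\to0$. We examine
$$
\boldsymbol Y=A_r^{-1}(\boldsymbol X-\boldsymbol\mu_r)
$$
under each regime $j$. Every entry of $S_j=A_r^{-1}A_j$ is a constant times an exponential in $\tau$. So $S_j$ either converges or has norm tending to infinity. For fixed $R$, the event $E=\{\|\boldsymbol Y\|\le R\}$ implies $\boldsymbol X-\boldsymbol\mu_r=o(1)$ uniformly.

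**Case 1: $\boldsymbol\mu_j\ne\boldsymbol\mu_r$.** Some $\ell_{ji}(\boldsymbol\mu_r(\boldsymbol h),\boldsymbol h)$ is a nonzero affine function of $\tau$, and is eventually bounded away from zero. On $E$, the quantity $\log|\epsilon_i|=\log|\ell_{ji}|-c_{ji}$, evaluated at $(\boldsymbol X,\boldsymbol h)$, therefore lies in a deterministic interval of length $o(1)$. Its distribution function is uniformly continuous, so $\mathbb P(E)\to0$.

**Case 2: $\boldsymbol\mu_j=\boldsymbol\mu_r$ and $\|S_j\|\to\infty$.** By (8), $\boldsymbol Y=S_j\Lambda\boldsymbol\epsilon$, and $\Lambda=I+o(1)$ on $E$. Take a row of $S_j$ whose norm diverges. After normalization it converges to a unit vector $\boldsymbol\theta$. On $E$ we have $|\boldsymbol\theta\cdot\boldsymbol\epsilon|\le o(1)(1+\|\boldsymbol\epsilon\|)$. Since $\boldsymbol\epsilon$ has a density, $\mathbb P(E)\to0$.

**Case 3: $\boldsymbol\mu_j=\boldsymbol\mu_r$ and $S_j\to S$.** Then $A_j=A_rS_j\to0$. Solving the SEM in topological order shows that $\boldsymbol X-\boldsymbol\mu_j\to0$ for each fixed $\boldsymbol\epsilon$. Hence $\Lambda\to I$ and $\boldsymbol Y\to S\boldsymbol\epsilon$. The limit law is absolutely continuous if $S$ is invertible, and singular otherwise.

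Write $j\sim r$ when Case 3 holds with $S$ invertible. The two mixtures give the same law of $\boldsymbol Y$ for every $\tau$, and hence the same limit against compactly supported continuous functions. Comparing the masses of the absolutely continuous parts gives
$$
\sum_{r'\sim r}\pi^{r'}=\sum_{s\sim r}\tilde\pi^s. \tag{9}
$$

If $j\sim r$, there is a permutation $\varpi$ with $S_{i,\varpi(i)}\ne0$ for every $i$. A nonzero limit requires $\dot\lambda_{j,\varpi(i)}(\boldsymbol e)=\dot\lambda_{ri}(\boldsymbol e)$. By the choice of $\boldsymbol e$, the regimes $j$ and $r$ have the same type.

The relation $\sim$ is an equivalence relation on the regimes of this type. Summing (9) over the classes that meet the left side shows that the type has at least as much weight on the right as on the left. The types on the left have total weight one, so no other type can occur on the right. ∎

### B.3 From frames to causal graphs

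**Lemma B.3.** *If two affine regimes have equivalent frames, then $\tilde\ell_i=\ell_i$ and $\tilde c_i=c_i$ for every node $i$.*

*Proof.* Suppose $\tilde\ell_i=\kappa_i\ell_{\varpi(i)}$ and $\tilde c_i=c_{\varpi(i)}$. The coefficient of $x^i$ in $\tilde\ell_i$ is one, so $x^i$ occurs in $\ell_{\varpi(i)}$. Thus either $\varpi(i)=i$ or $i\to\varpi(i)$ is an instantaneous edge. A nontrivial cycle of $\varpi$ would be a directed cycle in the graph. Hence $\varpi$ is the identity, and then $\kappa_i=1$. ∎

Fix one hyperplane arrangement on whose cells all locations and log-scales of both models are affine. Say that regime $s$ of $\widetilde{\mathcal M}$ *follows* regime $r$ of $\mathcal M$ on a cell if $\tilde{\boldsymbol f}^s=\boldsymbol f^r$ and $\log\tilde{\boldsymbol g}^s-\log\boldsymbol g^r$ is constant there.

**Lemma B.4.** *Let $\mathcal M$ satisfy Assumption 2.4. If $s$ follows some regime on every cell, then it follows one and the same regime $r$ on all cells, and $r$ is unique. Moreover, $\tilde{\boldsymbol f}^s=\boldsymbol f^r$ and $\log\tilde{\boldsymbol g}^s-\log\boldsymbol g^r$ is constant on the whole space.*

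*Proof.* Assumption 2.4 gives uniqueness on each cell. Suppose that $s$ follows $r$ and $r'$ on two cells with a common facet. By continuity, $(\boldsymbol f^r-\boldsymbol f^{r'},\log\boldsymbol g^r-\log\boldsymbol g^{r'})$ is constant on that facet. Its Jacobian on either cell then has rank at most one, so $r=r'$.

Any two cells are joined by a chain of cells with common facets, so the label is global. Continuity makes the additive constants agree as well. ∎

### B.4 Proof of Theorem 4.2

Fix a time $t$ and a cell, and discard the regimes with zero weight at $t$. By analyticity, the equality of the two mixtures on the cell extends to a global equality between mixtures of affine regimes. By Lemma B.2, all these regimes satisfy Assumption 2.3. In particular, each defines a frame.

Group the terms by equivalence class of frames. By Theorem 3.2, the equality holds within each class. By Lemma B.3 and Assumption 2.4, a class contains at most one regime of $\mathcal M$. A positive combination of densities cannot vanish, so every class contains regimes from both models.

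It follows that each competing regime active at $t$ follows a true regime on this cell, and that each true regime active at $t$ is followed by a competing one. The cell was arbitrary, and every regime is active at some time. Lemma B.4 therefore gives a surjection $\sigma$ through which $\widetilde{\mathcal M}$ refines $\mathcal M$.

The equalities within classes give the first identity of (4) on every cell, and continuity gives it everywhere. Integrating over $\boldsymbol x$ gives the second.

If $\widetilde K\le K$, the surjection $\sigma$ is a bijection. The same holds if $\widetilde{\mathcal M}$ satisfies Assumption 2.4, because two regimes with the same image would violate that assumption. Then (4) gives $\tilde q^s=q^{\sigma(s)}$. Rescale the noises so that $\tilde{\boldsymbol g}^s=\boldsymbol g^{\sigma(s)}$. The two noise vectors are now the same function of observations with the same law, so their laws agree. ∎

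### B.5 Proof of Theorem 4.3

Regard $\boldsymbol v=\boldsymbol x_{1-L:T}$ as a single vector. For a regime path $z=z_{1:T}$, let $w_z(\boldsymbol v)$ be the product of its switching probabilities (5), and let $q^z=\prod_tq^{z_t}(\boldsymbol x_t\mid\boldsymbol h_t)$. Each $w_z$ is either identically zero or everywhere positive. Keeping only the latter paths, the hypothesis reads
$$
\sum_zw_zq^z=\sum_{\tilde z}\tilde w_{\tilde z}\,\tilde q^{\tilde z}. \tag{10}
$$

Take an arrangement that contains the hyperplanes of Appendix B.3 for each window $(\boldsymbol x_t,\boldsymbol h_t)$, and on whose cells all functions $\eta$ of both models are affine. On a cell, $q^z$ is an affine regime with $Td$ variables and history $\boldsymbol h_1$.

Its $Td$ log-scale gradients are independent. Indeed, $\boldsymbol x_{1-L}$ enters only the scales at time $1$, and does so through an invertible matrix. In any linear relation, the coefficients for time $1$ therefore vanish. The variable $\boldsymbol x_{2-L}$ then gives the same conclusion for time $2$, and so on. Thus each path of either model defines a frame of size $Td$.

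Multiply (10) by the product of all denominators in (5) from both models. On the cell, each weight becomes a finite sum of exponentials of affine functions. Each term therefore extends to an element of $\mathcal V(F)$ for its frame $F$. By analyticity and Theorem 3.2, (10) holds separately within each equivalence class of frames.

Positivity, Lemma B.3 and Assumption 2.4 show that each class contains exactly one true path and at least one competing path. At every time, the regimes on these paths have the same locations and the same log-scale gradients.

Take a competing regime $s$, occurring at time $t$ on some path. For any one-step cell, there is a cell of the enlarged arrangement whose window at time $t$ lies in it. So $s$ follows a true regime on every one-step cell. Lemma B.4 gives the map $\sigma$, which is surjective because every true path is matched. The equalities within classes become
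$$
w_zq^z=\sum_{\tilde z:\ \sigma(\tilde z)=z}\tilde w_{\tilde z}\,\tilde q^{\tilde z}.
$$
These are the two joint densities of the relabelled path and the observations. ∎

### B.6 Proofs of the propositions

*Proof of Proposition 5.1.* At almost every input, the gradient of a network is a product of its weight matrices and diagonal matrices of nonzero activation slopes. There are finitely many patterns of slopes. For each joint pattern, each rank condition fails only on the common zero set of some minors, which are polynomials in the weights. It suffices to find, for each condition, weights at which one such minor is nonzero.

For regime $r$, set the weights of all location networks to zero. In the network for $\log g^{i,r}$, keep a single path of unit weights from the lagged self-parent to the output. For any pattern, its gradient is a nonzero multiple of that coordinate vector. This gives rank $2d$ in Assumption 2.3. If all self-edges have lag $L$, it also gives an invertible lag-$L$ Jacobian.

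Setting all weights of another regime $r'$ to zero gives rank $d\ge2$ in Assumption 2.4. A finite union of zero sets of nonzero polynomials is Lebesgue-null. ∎

*Proof of Proposition 5.2.* **(a)** Put
$$
(x_t^1,x_t^2)=e^{x_{t-1}^1}(Y_1,Y_2),\qquad x_t^i=e^{x_{t-1}^i}\epsilon_t^i\quad(i\ge3),
$$
where the $\epsilon_t^i$ are logistic and $(Y_1,Y_2)$ follows a linear SEM. Two scales coincide, so the rank in Assumption 2.3 is $2d-1$.

Let $G$ be the standard bivariate Gaussian density with correlation $\rho\in(0,1)$. It is a linear SEM in both directions. A single regime with density $G$ therefore has an unidentifiable graph.

For the second claim, define the densities $G_j^\pm(\boldsymbol y)=G(\boldsymbol y)e^{\pm y_j-1/2}$ for $j=1,2$. Any mixture of $G,G_1^+,G_1^-$ is a linear SEM $Y_1\to Y_2$ with slope $\rho$. Any mixture of $G,G_2^+,G_2^-$ is a linear SEM $Y_2\to Y_1$ with slope $\rho$. All noise densities lie in $\mathcal N$. We have
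$$
\frac35\cdot\frac{G+G_1^++G_1^-}{3}+\frac25\cdot\frac{G_2^++G_2^-}{2}
=\frac25\cdot\frac{G_1^++G_1^-}{2}+\frac35\cdot\frac{G+G_2^++G_2^-}{3}.
$$

Both two-regime models satisfy Assumption 2.4, because their first two location differences are $(-\rho x_t^2,\rho x_t^1)$. Each of the four regimes has exactly one Gaussian noise. A linear acyclic SEM with independent finite-variance noises, at most one of them Gaussian, is identifiable among linear SEMs [4, 14]. Yet the probability of the direction $x^1\to x^2$ is $3/5$ in one model and $2/5$ in the other.

**(b)** Take two equally likely regimes with Gaussian noises, scales $g^{i,r}=e^{x_{t-1}^i}$, and zero locations except at the first node. At that node let the two locations be $x_{t-1}^1$ and $-x_{t-1}^1$. Assumption 2.3 holds, and the rank in Assumption 2.4 is one.

Replacing the two locations by $|x_{t-1}^1|$ and $-|x_{t-1}^1|$ leaves the mixture unchanged. The resulting network model does not refine the original. ∎
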